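# Exact Almost-Sure Asymptotics of the Distributed Coupled Policy Algorithm for Networked Multi-agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the long-run behavior of the distributed scalable coupled policy (DSCP) algorithm of Dai, Wang, Yu and Ren for networked multi-agent reinforcement learning (NMARL). They proved that the gradient of the objective $J$ tends to zero almost surely. We consider finite state and action spaces and a policy class that contains all log-linear coupled policies. Rewards are arbitrary, stationary points need not be isolated, and the parameters may diverge. Let the learning rate be $c_\theta t^{-\alpha}$ with $2/3<\alpha\le1$, and let $\tau_t$ be its partial sum. We prove that, almost surely,
$$\theta_t=v_1\log\tau_t+v_2\log\log\tau_t+\cdots+v_m\log^{(m)}\tau_t+\theta_\infty+o(1),$$
where the $v_j$ are mutually orthogonal and belong to a finite deterministic list. It follows that the joint policy converges. The remaining increase of $J$ equals $(\|v_1\|^2+o(1))/\tau_t$, and $\tau_t\nabla J(\theta_t)\to v_1$ outside a sparse set of iterations. For log-linear policies, the last-iterate gradient is $o(\tau_t^{-2/3})$. Finally, for coupled softmax policies we give a condition on the coupling weights under which the limit is first-order optimal in the policy space, and we show that this conclusion can fail without it.

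## I. Introduction

In NMARL, agents on a graph improve a common objective using information from nearby agents. Dai, Wang, Yu and Ren [1] allow each policy to depend on the parameters of neighboring agents, and they train such coupled policies with the DSCP algorithm. Their main theorem [1, Theorem 4] states that, with learning rate $c_\theta/t$, the gradient norm tends to zero almost surely and in expectation. This paper strengthens that conclusion for the same update rule.

### A. Related literature

Scalable policy gradient methods for networks were analyzed in [2], [3], and more recently for continuous spaces [4] and average rewards [5]. For unregularized objectives, these works give finite-time bounds on approximate stationarity. Such bounds do not show that the policy sequence converges.

For a single agent with tabular softmax policies and exact gradients, convergence to the optimal value and a tight $1/t$ rate are known [6], [7]. The proofs use gradient domination, which fails for decentralized policies. For softmax gradient play in Markov potential games, [8] proves convergence with exact gradients when the stationary policies are isolated.

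Tadić [9] and Dereich and Kassing [10] handle noise and non-isolated stationary points. The latter cover the range $2/3<\alpha\le1$. Both work on the event that the iterates stay bounded. A softmax policy leaves this event whenever an action probability tends to zero.

For diverging iterates, Soudry et al. [11] found an iterated-logarithm expansion, with bounded remainder, for gradient descent in separable linear classification. That problem is convex. For nonconvex networks, convergence in direction was proved in [12], [13]. Following the proof of Thom's gradient conjecture [14], recent papers establish convergence in direction at infinity [15] and non-oscillation [16] for exact gradient trajectories of definable functions. We do not use these results.

### B. Motivation

The statement $\nabla J(\theta_t)\to0$ leaves three issues open. First, the policy might keep moving forever. Second, the statement gives no rate for the current iterate. Third, the softmax gradient is small near every deterministic policy, including the worst one. This leads to the following question: *where do the DSCP iterates go, and exactly how fast?*

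### C. Contribution

(i) **Complete expansion of the iterates.** We expand $\theta_t$ up to a vanishing error and deduce that the joint policy converges (Theorem 1). Compared with [11], the objective is nonconvex, the gradients are noisy and biased, and the remainder converges. Compared with [9], [10], the iterates need not be bounded.

(ii) **Exact rates.** We identify the rate and leading constant of the objective, and we bound the last-iterate gradient from both sides (Theorem 2). If the limit policy excludes some action, the learning rate of [1] gives an objective error of exact order $1/\log t$. Learning rates with $\alpha<1$ give exact order $t^{-(1-\alpha)}$.

(iii) **Quality of the limit.** For diagonally dominant coupling, no agent has a direction of first-order improvement at the limit (Theorem 3). With the weights used in [1], an agent in an eleven-agent star can instead converge to its worst action (Section VI).

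These results require one hypothesis beyond those of [1], namely Assumption 5. On finite spaces it holds for the softmax and log-linear classes named in [1]. Section VI shows that the assumptions of [1] alone are insufficient.

Sections II–IV give the preliminaries, the problem and the algorithm. Section V states the results, Section VI gives examples, and Section VII concludes. The proofs are in the Appendix.

## II. Preliminaries

### A. Notations

Norms and inner products are Euclidean. The $j$-fold iterated logarithm is $\log^{(j)}$. The positive constants $c$ and $C$ may change from line to line, and in pathwise arguments they may depend on the path. We write $f\asymp g$ if $cg\le f\le Cg$ eventually.

### B. Network

The agents $\mathcal N=\{1,\dots,N\}$ are the vertices of an undirected graph $\mathcal G$. Let $\mathcal N_i^\kappa$ be the set of agents within distance $\kappa$ of $i$, including $i$, and let $\mathcal N_i=\mathcal N_i^1$. The column-stochastic matrix $W$ has entries $w_{ij}=1/|\mathcal N_j|$ for $i\in\mathcal N_j$, and $w_{ij}=0$ otherwise.

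### C. Tame sets and functions

*Definable* means definable with parameters in $\mathbb R_{\rm an}^{\mathbb R}$, the real field with restricted analytic functions and all real powers. This structure is o-minimal and polynomially bounded. We use the following facts from [17] and [18, Sections 2, 4 and 5].

- **(F1)** First-order definitions preserve definability, and definable choice holds. A definable subset of $\mathbb R$ is finite or contains an interval. A definable function of one variable is $C^1$ off a finite set. If all horizontal sections of a definable planar set are finite, then only finitely many vertical sections are infinite.
- **(F2)** If $\varphi:(1,\infty)\to\mathbb R$ is definable and not eventually zero, then $\varphi(x)\sim ax^r$ and $x\varphi'(x)/\varphi(x)\to r$ as $x\to\infty$, for some $a\ne0$ and $r\in\mathbb R$.
- **(F3)** Only finitely many exponents $r$ occur in a definable family of such functions.
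- **(F4)** The larger structure $\mathbb R_{\rm an,exp}$ is also o-minimal. In it, infinite definable sets are uncountable, and bounded definable functions of one variable converge at infinity.

We declare some variables *logarithmic*. A set or map is *tame* if it becomes definable when every logarithmic variable $w$ is replaced by $e^w$. Below, the parameters $\theta,y$ and the auxiliary variables $\sigma,\nu,M$ are logarithmic. Function values and gradients are ordinary variables. For example, every rational function of exponentials $e^{\langle\phi_1,\theta\rangle},\dots,e^{\langle\phi_k,\theta\rangle}$ is tame.

Linear combinations of logarithmic variables are logarithmic, and derivatives of tame maps are tame. A logarithmic variable confined to a bounded interval may be used as an ordinary variable. In particular, the truncated distance $\min\{1,\|Z-Z'\|\}$ is tame.

By (F2), a tame curve has two properties as its parameter tends to infinity. The derivative of each logarithmic coordinate has a finite limit, and the derivative of each convergent coordinate tends to zero.

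## III. The NMARL problem with coupled policies

We use the model of [1]. Agent $i$ has state $s_i\in\mathcal S_i$, action $a_i\in\mathcal A_i$ and reward $r_i(s_{\mathcal N_i},a_{\mathcal N_i})$. The global transition kernel is $\prod_i\mathcal P_i(s_i'|s_i,a_i)$, the initial distribution is $\rho$, and the discount factor is $\gamma\in(0,1)$.

The joint parameter is $\theta=(\theta_1,\dots,\theta_N)\in\mathbb R^n$, where $n=Nd$. The local policy $\pi_i(a_i|s_i,\theta)$ depends only on the blocks $\theta_j$ with $j\in\mathcal N_i^{\kappa_p}$. The joint policy $\pi_\theta$ is the product of the local policies, and the objective is
$$J(\theta)=\mathbb E_{\rho,\pi_\theta}\Big[\frac1N\sum_{k=0}^\infty\gamma^k\sum_{i=1}^Nr_{i,k}\Big].$$

**Assumption 1.** The graph $\mathcal G$ is connected.

On finite spaces,
$$J=\rho^\top(I-\gamma P_\pi)^{-1}\bar r_\pi,\tag{1}$$
where $P_\pi$ is the state transition matrix and $\bar r_\pi$ is the mean reward vector under $\pi$. Thus $J$ is a rational function of the action probabilities, with no pole on the compact set of policies. We write $J(\pi)$ for this function.

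## IV. Distributed scalable coupled policy algorithm

We recall the DSCP algorithm [1, Algorithm 1]. It starts from $\theta_{j,1}=\breve\theta^i_{j,1}=0$ and $p_{i,1}=1$. Iteration $t$ has three steps.

**Step 1.** Agent $i$ forms a push-sum estimate $\hat\theta^i_t$ of the joint parameter $\theta_t$:
$$p_{i,t+1}=\sum_lw_{il}p_{l,t},\qquad \hat\theta^i_{j,t}=\frac1{p_{i,t+1}}\sum_lw_{il}\breve\theta^l_{j,t}.$$

**Step 2.** Independent horizons $T_1\sim{\rm Geom}(1-\gamma)$ and $T_2\sim{\rm Geom}(1-\gamma^{1/2})$ are drawn on $\{0,1,\dots\}$. A fresh trajectory is generated in which agent $i$ follows $\pi_i(\cdot|\cdot,\hat\theta^i_t)$. Agent $i$ then computes
$$\hat g_{i,t}=\frac1{N(1-\gamma)}\Big(\sum_{k=0}^{T_2}\gamma^{k/2}\sum_{l\in\mathcal N_i^{\kappa_p+1}}r_{l,T_1+k}\Big)\sum_{j\in\mathcal N_i^{\kappa_p}}\nabla_{\theta_i}\log\pi_j(a_{j,T_1}|s_{j,T_1},\hat\theta^i_t).$$

**Step 3.** With learning rate $\eta_t$, the agents set
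$$\theta_{i,t+1}=\theta_{i,t}+\eta_t\hat g_{i,t},\qquad \breve\theta^i_{j,t+1}=\sum_lw_{il}\breve\theta^l_{j,t}+Nw_{ij}(\theta_{j,t+1}-\theta_{j,t}).$$

Let $\hat g_t$ stack the vectors $\hat g_{i,t}$, and let $\mathcal F_t$ be the history before iteration $t$.

## V. Convergence analysis

**Assumption 2.** The rewards satisfy $|r_i|\le R$.

**Assumption 3.** Each score $\nabla_{\theta_j}\log\pi_i(a_i|s_i,\theta)$ exists, has norm at most $B$, and is $L$-Lipschitz in $\theta$.

**Assumption 4.** The learning rate is $\eta_t=c_\theta t^{-\alpha}$, with $c_\theta>0$ and $2/3<\alpha\le1$.

Assumptions 1–3 are taken from [1], where $\alpha=1$. We put $\tau_t=\sum_{k<t}\eta_k$. The additional hypothesis is the following.

**Assumption 5.** The sets $\mathcal S_i$ and $\mathcal A_i$ are finite, and each function $\theta\mapsto\pi_i(a_i|s_i,\theta)$ is tame.

By (1), $J$ is then tame. Assumptions 3 and 5 hold for all *log-linear* coupled policies on finite spaces,
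$$\pi_i(a|s,\theta)\propto\exp\langle\phi_i(s,a),\theta_{\mathcal N_i^{\kappa_p}}\rangle,$$
with arbitrary real features. They also hold for finite mixtures of such policies with log-linear mixing weights. In these cases the derivatives of $J$ of every order are bounded.

### A. Intermediate lemmas

**Lemma 1** ([1, Lemmas 3 and 4, Corollary 1])**.** Under Assumptions 2 and 3, there is a constant $C=C(N,R,B,L,\gamma)$ such that $\nabla J$ is $C$-Lipschitz, $\|\hat g_t\|\le C$, $\|\nabla J\|\le C$, and
$$\|\mathbb E[\hat g_t|\mathcal F_t]-\nabla J(\theta_t)\|\le C\max_{i,j}\|\hat\theta^i_{j,t}-\theta_{j,t}\|.$$

These bounds do not involve the learning rate. The next lemma replaces the iterates by a curve whose velocity error is smaller than $1/\tau$ by a power of $\tau$.

**Lemma 2.** Suppose Assumptions 1–4 hold.

(i) For a deterministic constant $C$,
$$\theta_{t+1}=\theta_t+\eta_t(\nabla J(\theta_t)+\xi_t+b_t),\quad \mathbb E[\xi_t|\mathcal F_t]=0,\quad\|\xi_t\|\le C,\quad\|b_t\|\le C\eta_t.$$
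In particular, $\theta_t-\sum_{k<t}\eta_k\nabla J(\theta_k)$ converges almost surely.

(ii) Almost surely, there are $\delta>0$ and a piecewise linear curve $x(\tau)$ such that, for large $t$ and $\tau\in(\tau_t,\tau_{t+1})$,
$$\eta_t+\|x(\tau)-\theta_t\|+\|x'(\tau)-\nabla J(x(\tau))\|\le\tau^{-1-\delta}.\tag{2}$$

The plan is to subtract the leading term $v\log\tau$ from this curve and to show that the remainder is a curve of the same kind in the time $\log\tau$. The objective governing the remainder may be nonsmooth and multivalued, so we use the following notions.

**Definition 1.** A *gradient set* is a tame set $\Lambda$ of triples $(\theta,E,p)\in\mathbb R^n\times\mathbb R\times\mathbb R^n$ such that every tame curve in $\Lambda$ satisfies $E'=\langle p,\theta'\rangle$ at all but finitely many points. A number $a$ is a *critical value* of $\Lambda$ if $E\to a$ and $p\to0$ along some sequence in $\Lambda$.

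The set $\{(\theta,J(\theta),\nabla J(\theta))\}$ is a gradient set. The definition is a variant of the conservative fields of Bolte and Pauwels [19].

**Definition 2.** An *ascent curve* for $\Lambda$ is a locally Lipschitz map $(\theta,E):[\tau_0,\infty)\to\mathbb R^n\times\mathbb R$ with $E$ bounded and the following property. With $p=\theta'$, for some $\delta>0$ and almost all large $\tau$,
$$\big|E'-\|p\|^2\big|\le\tau^{-\delta}(\tau^{-2}+\|p\|^2),\tag{3}$$
$$\|p\|\le1\ \Longrightarrow\ {\rm dist}\big((\theta,E,p),\Lambda\big)\le\tau^{-1-\delta}.\tag{4}$$

**Lemma 3.** For every gradient set $\Lambda$ and every $a\in\mathbb R$, there is $c>0$ such that $\|p\|\ge c|E-a|$ at all points of $\Lambda$ with $|E-a|\le c$. Moreover, $\Lambda$ has finitely many critical values.

This is the Bochnak–Łojasiewicz inequality in logarithmic coordinates. Next, for $u\in\mathbb R^n$, we rescale $\Lambda$ along the ray in direction $u$:
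$$\Lambda_\sigma^u=\{(\theta-\sigma u,\,e^\sigma E,\,e^\sigma p):(\theta,E,p)\in\Lambda\}.$$
Let $\Lambda^u$ be the set of limits of sequences $Z_k\in\Lambda^u_{\sigma_k}$ with $\sigma_k\to\infty$. Points of these sets are written $(y,h,q)$. We call $u$ *characteristic* if $q\to u$ along some sequence in $\Lambda^u$.

**Lemma 4.** Let $\Lambda$ be a gradient set and let $u\in\mathbb R^n$.

(i) $\Lambda^u$ is a gradient set.

(ii) On $\Lambda^u$, we have $h+\langle q,u\rangle=0$.

(iii) There is $\delta(u)>0$ such that the following holds for large $\sigma$. Every $(y,h,q)\in\Lambda^u_\sigma$ with $\|y\|\le\delta(u)\sigma$ and $|h|,\|q\|\le e^{\delta(u)\sigma}$ lies within $e^{-\delta(u)\sigma}$ of $\Lambda^u$.

(iv) There is $C_u>0$ such that $|\langle u,y\rangle|\le C_u$ at all points of $\Lambda^u$ with $\|q-u\|\le1/C_u$.

(v) Only finitely many vectors are characteristic.

Part (i) is related to Schechtman's result on limits of definable gradients [20]. Characteristic vectors play the role of the characteristic exponents of Kurdyka, Mostowski and Parusiński [14], from whom we also take the idea of using a rescaled objective as a Lyapunov function. The main new step is the next lemma, which returns a curve of the same class and can therefore be iterated.

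**Lemma 5.** Let $(\theta,E)$ be an ascent curve for $\Lambda$. Then $E$ has a limit $E_\infty$, and there is $v\in\mathbb R^n$ with the following properties. Put
$$\sigma=\log\tau,\qquad h=\tau(E-E_\infty),\qquad q=\tau p,\qquad y=\theta-\sigma v.$$

(i) We have $y=o(\sigma)$, the product $\langle v,y\rangle$ converges, and
$$h\to-\|v\|^2,\qquad\int^\infty\|q-v\|^2d\sigma<\infty,\qquad\operatorname*{ess\,liminf}_{\sigma\to\infty}\|q\|=\|v\|.$$

(ii) The pair $(E_\infty,v)$ lies in a finite set determined by $\Lambda$. The map $\sigma\mapsto(y,\,h-\langle v,y\rangle)$ is an ascent curve for a gradient set determined by $\Lambda$, $E_\infty$ and $v$.

(iii) If $v=0$, then $\theta$ converges.

### B. Main results

**Theorem 1.** Suppose Assumptions 1–5 hold. Almost surely, there are an integer $0\le m\le n$, mutually orthogonal nonzero vectors $v_1,\dots,v_m$, and a vector $\theta_\infty$ such that
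$$\theta_t=\sum_{j=1}^mv_j\log^{(j)}\tau_t+\theta_\infty+o(1).\tag{5}$$
The joint policy $\pi_{\theta_t}$ converges to a policy $\pi_\infty$. The tuple $(J(\pi_\infty),v_1,\dots,v_m)$ lies in a finite set that depends only on the function $J$.

The finite set does not depend on the learning rate or on the samples. We put $v_1=0$ when $m=0$. If $\pi_\infty$ gives probability zero to some action, then $\theta_t$ is unbounded, and hence $v_1\ne0$.

**Theorem 2.** Suppose Assumptions 1–5 hold. Almost surely,
$$\lim_{t\to\infty}\tau_t\big(J(\pi_\infty)-J(\theta_t)\big)=\|v_1\|^2,\tag{6}$$
$$\sum_{t\ge2}\frac{\eta_t}{\tau_t}\|\tau_t\nabla J(\theta_t)-v_1\|^2<\infty,\qquad\liminf_{t\to\infty}\tau_t\|\nabla J(\theta_t)\|=\|v_1\|,\tag{7}$$
and $\|\nabla J(\theta_t)\|=o(\tau_t^{-1/2})$. If $\nabla^2J$ exists and is Lipschitz, as it is for log-linear policies, then
$$\|\nabla J(\theta_t)\|=o(\tau_t^{-2/3}).\tag{8}$$

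The weights $\eta_t/\tau_t$ have infinite sum, and (7) implies that $\tau_t\nabla J(\theta_t)\to v_1$ outside a set of iterations of finite total weight. Since $\nabla J$ is bounded, both limits in [1, Theorem 4] follow from Theorem 2. Evaluating $\tau_t$ gives the next statement.

**Corollary 1.** Under Assumptions 1–5, almost surely on the event that $\theta_t$ is unbounded,
$$J(\pi_\infty)-J(\theta_t)\sim\begin{cases}\dfrac{\|v_1\|^2}{c_\theta\log t},&\alpha=1,\\[3mm]\dfrac{(1-\alpha)\|v_1\|^2}{c_\theta\,t^{1-\alpha}},&2/3<\alpha<1.\end{cases}$$

On the same event, (7) shows that with $\alpha=1$ every late iterate has gradient norm at least $(\|v_1\|-o(1))/(c_\theta\log t)$. No analysis can therefore give a polynomial rate for the learning rate of [1].

### C. Extended results for coupled softmax policies

Suppose that the agents share a finite state set and a set of $A\ge2$ actions, and that
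$$\pi_i(a|s,\theta)\propto e^{z_{i,s,a}},\qquad z_{i,s,a}=\sum_{j\in\mathcal N_i^{\kappa_p}}\Gamma_{ij}\theta_{j,s,a}.\tag{9}$$
Here $\Gamma_{ii}\neq0$, and $\Gamma_{ij}=0$ for $j\notin\mathcal N_i^{\kappa_p}$. Define
$$K=\Gamma\Gamma^\top,\qquad\mu=\max_k\sum_{l\ne k}\frac{|K_{kl}|}{K_{ll}}.$$

Let $\Delta_{i,s,a}(\pi)$ be the derivative of $J(\pi)$ as $\pi_i(\cdot|s)$ moves toward the point mass at $a$. By (1), it is continuous in $\pi$, and
$$\partial J/\partial z_{i,s,a}=\pi_i(a|s)\,\Delta_{i,s,a}(\pi).\tag{10}$$
A vanishing gradient controls only the products in (10). The next theorem controls the sign of $\Delta_{i,s,a}$ itself.

**Theorem 3.** Suppose Assumptions 1, 2 and 4 hold, the policies are given by (9), and $\mu<1/A$. Then, almost surely,
$$\Delta_{i,s,a}(\pi_\infty)\le0\quad\text{for all }i,s,a.$$
Equivalently, $J$ has nonpositive derivative at $\pi_\infty$ in every feasible direction in the space of local policies.

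The simulations in [1] use $\Gamma_{ii}=0.9$ and divide the remaining weight $0.1$ equally among the other agents in $\mathcal N_i^{\kappa_p}$. If these neighborhoods all have the same size, then $K$ is stochastic and $K_{ii}\ge0.81$. Hence $\mu\le19/81<1/4$, and Theorem 3 applies for $A\le4$. On an arbitrary graph, the same bound holds for every symmetric stochastic $\Gamma$ with diagonal entries at least $0.9$.

## VI. Examples

The following examples are analytic; no numerical experiments are reported. Each has a single state.

### A. An additional assumption is needed

Take one agent with $\theta\in\mathbb R$ and three actions, whose rewards are $1-\gamma$, $0$ and $0$. Let
$$\pi(1|\theta)=\frac{3+\arctan\theta}{10},\qquad\pi(2|\theta)=\frac{2+\sin\theta}{10}.$$
Assumptions 1–3 hold, and $J(\theta)=\pi(1|\theta)$.

By Lemma 2(i), $\theta_t=X_t+O(1)$, where $X_t=\sum_{k<t}\eta_kJ'(\theta_k)\ge0$. Hence $X_{t+1}-X_t\asymp\eta_t(1+X_t)^{-2}$, which gives $\theta_t\asymp\tau_t^{1/3}$. Since $\theta_{t+1}-\theta_t\to0$, the probability $\pi(2|\theta_t)$ oscillates forever. The remaining increase of $J$ has order $\tau_t^{-1/3}$, and $J'(\theta_t)\asymp\tau_t^{-2/3}$. Thus policy convergence and (5)–(8) all fail.

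### B. Iterated logarithms occur

Take two adjacent agents with actions $\{0,1\}$ and $\pi_i(0|\theta)=1/(1+e^{\theta_i})$. Give both the reward $-(1-\gamma)\mathbf 1_{\{a_1=0\}}(1+\mathbf 1_{\{a_2=0\}})$. Then $J=-\pi_1(0)(1+\pi_2(0))$.

As before, $\theta_{i,t}=X_{i,t}+O(1)$ with $X_{i,t}$ nondecreasing. The increments of $X_1$ and $X_2$ have orders $\eta_te^{-X_{1,t}}$ and $\eta_te^{-X_{1,t}-X_{2,t}}$. Hence $e^{X_{1,t}}\asymp\tau_t$ and $e^{X_{2,t}}\asymp\log\tau_t$. So $m=n=2$, with $v_1=(1,0)$ and $v_2=(0,1)$.

### C. Coupling can drive an agent to its worst action

Take a star with hub $0$ and ten leaves. Let $\kappa_p=1$, let the actions be $\{1,2\}$, and use the weights of [1]. Leaf $j$ earns $\mathbf 1_{\{a_j=1\}}$, and the hub earns $\varepsilon\mathbf 1_{\{a_0=2\}}$ with $0<\varepsilon\le1$. We show that, with probability tending to one as $\varepsilon\to0$, the hub converges to action 1.

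For distinct leaves $j$ and $l$,
$$K_{00}=0.811,\qquad K_{0j}=0.099,\qquad K_{jj}=0.82,\qquad K_{jl}=0.01.$$
Put $\ell_i=z_{i,1}-z_{i,2}$ and $\psi(\ell)=2e^\ell/\big(N(1-\gamma)(1+e^\ell)^2\big)$, so that $ce^{-|\ell|}\le\psi(\ell)\le Ce^{-|\ell|}$. Define
$$X_{j,t}=\sum_{k<t}\eta_k\psi(\ell_{j,k}),\qquad X_{0,t}=-\varepsilon\sum_{k<t}\eta_k\psi(\ell_{0,k}).$$

Fix a failure probability. By Lemma 2(i) and Doob's inequality, outside an event of that probability we have $\sup_t\|\ell_t-KX_t\|\le C_0$, where $C_0$ does not depend on $\varepsilon$. Let $\bar X_t$ be the mean of $X_{j,t}$ over the leaves.

Suppose that $|X_{0,k}|\le1$ for all $k\le t$. At each such $k$, every leaf has $\ell_{j,k}\ge-C_0-1$, and some leaf has $\ell_{j,k}\le0.91\bar X_k+C_0$. Therefore $\bar X_{k+1}-\bar X_k\ge c\eta_ke^{-0.91\bar X_k}$. By convexity of the exponential, $e^{0.91\bar X_k}\ge1+c\tau_k$. Since $\ell_{0,k}\ge0.99\bar X_k-C_0-1$,
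$$|X_{0,t+1}|\le C\varepsilon\sum_{k\ge1}\eta_k(1+c\tau_k)^{-99/91}\le C_1\varepsilon,$$
where $C_1$ does not depend on $t$ or $\varepsilon$.

For $\varepsilon\le1/C_1$ the induction closes, and $\ell_{0,t}\to\infty$. The gradient tends to zero, although switching the hub to action 2 would strictly increase $J$.

## VII. Conclusions

For tame coupled policies on finite spaces, we obtained a complete almost-sure expansion of the DSCP iterates. It gives convergence of the policy, the exact rate of the objective, and a condition for first-order optimality of the limit. The results are asymptotic, and their constants depend on the instance. We have not determined whether $\tau_t\nabla J(\theta_t)\to v_1$ holds without an exceptional set, or whether (5) extends to $1/2<\alpha\le2/3$.

## VIII. Appendix

### A. Proof of Lemma 2

(i) Unrolling Steps 1 and 3 gives
$$\hat\theta^i_{j,t}=\sum_{k<t}\frac{N(W^{t-k+1})_{ij}}{(W^t\mathbf 1)_i}\,\eta_k\hat g_{j,k},\qquad\theta_{j,t}=\sum_{k<t}\eta_k\hat g_{j,k}.$$
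The matrix $W$ is primitive and column stochastic. Hence $W^k=\phi\mathbf 1^\top+O(\lambda^k)$ for some positive vector $\phi$ and some $\lambda\in(0,1)$. The denominators are bounded away from zero, so the fraction equals $1+O(\lambda^{t-k})$. Since $\eta_k\le(t-k+1)\eta_t$, we obtain $\|\hat\theta^i_{j,t}-\theta_{j,t}\|\le C\eta_t$.

Put $\xi_t=\hat g_t-\mathbb E[\hat g_t|\mathcal F_t]$ and $b_t=\mathbb E[\hat g_t|\mathcal F_t]-\nabla J(\theta_t)$. Lemma 1 gives the stated bounds. As $\sum\eta_t^2<\infty$, the martingale $\sum\eta_t\xi_t$ converges almost surely and $\sum\eta_tb_t$ converges absolutely.

(ii) Choose $t_0$ with $\eta_{t_0}\le1$, and filter the noise by
$$\zeta_{t_0}=0,\qquad\zeta_{t+1}=(1-\eta_t)\zeta_t+\eta_t\xi_t.$$
Then $\zeta_t$ is a combination of the $\xi_k$ with deterministic coefficients. The sum $S_t$ of the squared coefficients satisfies $S_{t+1}\le(1-\eta_t)S_t+\eta_t^2$.

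Let $a=\alpha$ if $\alpha<1$, and $a=\min\{1,c_\theta\}/2$ if $\alpha=1$. For large $t$ we have $\eta_t-a/t\ge\eta_t/2$ and $\eta_t\le c_\theta t^{-a}$. Since $(t+1)^{-a}\ge t^{-a}(1-a/t)$, induction gives $S_t\le Ct^{-a}$. The Azuma–Hoeffding inequality and the Borel–Cantelli lemma now give $\|\zeta_t\|=O(t^{-a/2}\sqrt{\log t})$ almost surely.

If $\alpha=1$, then $\tau_t\asymp\log t$. Otherwise $\tau_t\asymp t^{1-\alpha}$, and $\alpha/2>1-\alpha$. In both cases, $\|\zeta_t\|+\eta_t=O(\tau_t^{-1-2\delta})$ for some $\delta>0$.

Let $x$ interpolate the points $x(\tau_t)=\theta_t-\zeta_t$ linearly. On $(\tau_t,\tau_{t+1})$,
$$x'=\nabla J(\theta_t)+b_t+\zeta_t,\qquad\|x-\theta_t\|\le\|\zeta_t\|+C\eta_t.$$
Since $\nabla J$ is Lipschitz, (2) follows. ∎

### B. Proof of Lemma 3

Translate $E$ so that $a=0$. If the inequality fails for every $c$, definable choice gives a tame curve in $\Lambda$, with parameter $\nu\to\infty$, on which
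$$|E|\le e^{-\nu},\qquad\|p\|<e^{-\nu}|E|.$$
By (F2), $\theta'$ is bounded and $E'/E$ tends to a limit that is at most $-1$. But $|E'|=|\langle p,\theta'\rangle|\le Ce^{-\nu}|E|$, which is a contradiction.

The inequality shows that no critical value $a'$ satisfies $0<|a'-a|<c$. The set of critical values is therefore definable and discrete, so it is finite. ∎

### C. Proof of Lemma 4

Let $\bar d$ be the truncated distance, with $\bar d(Z,\emptyset)=1$. The family $\Lambda^u_\sigma$ is tame. For fixed $Z$, the function $\bar d(Z,\Lambda_\sigma^u)$ has a limit as $\sigma\to\infty$, and this limit is zero exactly when $Z\in\Lambda^u$. Thus $\Lambda^u$ is tame. By definable choice, for $Z\in\Lambda^u$ we can select a point of $\Lambda^u_\sigma$, tamely in $(Z,\sigma)$, that converges to $Z$ as $\sigma\to\infty$.

(i) Let $Z(\nu)$ be a tame curve in $\Lambda^u$, and let $Z(\nu,\sigma)=(y,h,q)\in\Lambda^u_\sigma$ be the selection. For each fixed $\sigma$, Definition 1 shows that $\partial_\nu Z$ exists and
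$$\partial_\nu h=\langle q,\partial_\nu y\rangle\tag{11}$$
for all but finitely many $\nu$. By (F1), for all but finitely many $\nu$, this holds for all large $\sigma$. It therefore suffices to prove that $\partial_\nu Z(\nu,\sigma)\to Z'(\nu)$ for all but finitely many $\nu$.

Let $\varphi(\nu,\sigma)$ be a coordinate of $Z(\nu,\sigma)-Z(\nu)$. For all but finitely many $\nu$, the derivative $\partial_\nu\varphi$ has a limit in $[-\infty,\infty]$ by (F2). Suppose that this limit is nonzero for infinitely many $\nu$. Up to sign, it then exceeds some $\varepsilon>0$ on an interval.

Consider the threshold in $\sigma\ge0$ beyond which $\partial_\nu\varphi$ exists and exceeds $\varepsilon$. It is a tame function of $\nu$, so it is bounded on some subinterval $[\nu_1,\nu_2]$ with $\nu_1<\nu_2$. The mean value theorem gives
$$\varphi(\nu_2,\sigma)-\varphi(\nu_1,\sigma)\ge\varepsilon(\nu_2-\nu_1)$$
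for all large $\sigma$. This contradicts $\varphi\to0$. Hence (11) passes to the limit.

(ii) Fix a point of $\Lambda^u$, and let $(y,h,q)(\sigma)$ be its selection. The curve $(y+\sigma u,e^{-\sigma}h,e^{-\sigma}q)$ is tame and lies in $\Lambda$. For large $\sigma$ this gives
$$h'-h=\langle q,y'+u\rangle.$$
Since $h$ and $y$ converge, $h'\to0$ and $y'\to0$. Letting $\sigma\to\infty$ proves (ii).

(iii) Let $\omega(M,\sigma)$ be the supremum of $\bar d(Z,\Lambda^u)$ over the points $Z\in\Lambda^u_\sigma$ with $\|y\|_\infty\le M$ and $|h|,\|q\|\le e^M$. An empty supremum is zero. The function $\omega$ is tame. By compactness, $\omega(M,\sigma)\to0$ as $\sigma\to\infty$ for each $M$.

By (F2) and (F3), there is a single $\delta_0>0$ such that $\omega(M,\sigma)\le e^{-\delta_0\sigma}$ whenever $\sigma>\sigma_*(M)$. Take $\sigma_*(M)\ge0$ minimal. Then $e^{\sigma_*(M)}$ is a definable function of $e^M$, so (F2) gives $\sigma_*(M)\le CM$ for large $M$. Choose $\delta(u)<\min\{\delta_0,1/C\}$ and set $M=\delta(u)\sigma$.

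(iv) If the claim fails, there is a tame curve in $\Lambda^u$ with $\|q-u\|\le e^{-\nu}$ and $|\langle u,y\rangle|\ge\nu$. By (F2), $y'$ converges to a vector $a$ with $|\langle u,a\rangle|\ge1$. By (i), $h'=\langle q,y'\rangle\to\langle u,a\rangle\ne0$. By (ii), however, $h=-\langle q,u\rangle$ is bounded. This is a contradiction.

(v) Let $u$ be characteristic, and suppose that $\|u-\tilde u\|<\delta(\tilde u)$. Each point of $\Lambda^u$ is a limit of points $(\theta_k-\sigma_ku,h_k,q_k)\in\Lambda^u_{\sigma_k}$. For large $k$, these satisfy $\|\theta_k-\sigma_k\tilde u\|\le\delta(\tilde u)\sigma_k$. Parts (ii) and (iii), applied to $\tilde u$, give $h_k+\langle q_k,\tilde u\rangle\to0$. Together with (ii) for $u$, this shows that $\langle q,u-\tilde u\rangle=0$ on $\Lambda^u$. Letting $q\to u$ gives
$$\langle u,u-\tilde u\rangle=0.\tag{12}$$

The set of characteristic vectors is definable in $\mathbb R_{\rm an,exp}$. If it were infinite, it would be uncountable by (F4). For some integer $k$, it would then contain distinct $u,\tilde u$ with
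$$\|u-\tilde u\|<1/k<\min\{\delta(u),\delta(\tilde u)\}.$$
Applying (12) in both orders and adding gives $\|u-\tilde u\|^2=0$, a contradiction. ∎

### D. Proof of Lemma 5

Pointwise statements that involve derivatives are understood for almost all sufficiently large times.

*Step 1: a priori bounds.* Put $F=E-1/\tau$. By (3),
$$F'\ge\tfrac12(\|p\|^2+\tau^{-2}).$$
Thus $E$ has a limit $E_\infty$, and $p$ is square integrable. By (4), $E_\infty$ is a critical value of $\Lambda$. Translate $E$ and $\Lambda$ so that $E_\infty=0$. Then $F<0$.

Lemma 3 and (4) give $|F|\le C(\|p\|+1/\tau)$ when $\|p\|\le1$. The same bound is trivial when $\|p\|>1$. Hence $F'\ge cF^2$, so that $|F|\le C/\tau$ and $\int_\tau^\infty\|p\|^2\le C/\tau$.

From now on, primes denote derivatives in $\sigma=\log\tau$. We have $\theta'=q$ and
$$|h|\le C,\qquad\int_\sigma^{\sigma+1}\|q\|^2\le C.\tag{13}$$
In particular, $U=\theta/\sigma$ is bounded.

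*Step 2: a relation near each ray.* We claim that each $u\in\mathbb R^n$ has a number $\delta_u\in(0,\delta]$ such that, whenever $\|U-u\|\le\delta_u$,
$$|h+\langle q,u\rangle|\le e^{-\delta_u\sigma}(1+\|q\|^2),\tag{14}$$
$$\|q\|\le e^{\delta_u\sigma}\ \Longrightarrow\ {\rm dist}\big((\theta-\sigma u,h,q),\Lambda^u\big)\le e^{-\delta_u\sigma}.\tag{15}$$

Let $\delta_*=\min\{1,\delta,\delta(u)\}$ and $\delta_u=\delta_*/4$. Suppose first that $\|q\|\le e^{\delta_*\sigma/2}$. Then $\|p\|\le1$, so (4) provides a point of $\Lambda^u_\sigma$ within $2e^{-\delta\sigma}$ of $(\theta-\sigma u,h,q)$. Lemma 4(iii) applies to that point, so the distance in (15) is at most $3e^{-\delta_*\sigma}$. Lemma 4(ii) then gives $|h+\langle q,u\rangle|\le Ce^{-\delta_*\sigma}$.

If instead $\|q\|>e^{\delta_*\sigma/2}$, then (13) gives $|h+\langle q,u\rangle|\le C\|q\|\le Ce^{-\delta_*\sigma/2}\|q\|^2$. This proves (14) and (15).

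*Step 3: convergence of $U$.* Let $\Omega$ be the compact set of limit points of $U$, and let $v$ be a point of $\Omega$ of minimal norm.

Given $\varepsilon>0$, cover $\Omega$ by finitely many open balls with centers $u$ and radii $\min\{\varepsilon,\delta_u\}$. Eventually $U$ stays in their union, and (14) gives $|h+\langle q,U\rangle|\le2\varepsilon(1+\|q\|^2)$. Therefore
$$h+\langle q,U\rangle=o(1)(1+\|q\|^2).$$

Put $D=\|U-v\|^2$. Whenever $D\le\delta_v^2$, comparison with (14) for $u=v$ gives $\langle q,U-v\rangle=o(1)(1+\|q\|^2)$. Also $\sigma U'=q-U$ and $\liminf\|U\|=\|v\|$. At such times, therefore,
$$(\sigma D)'=2\langle q,U-v\rangle-(\|U\|^2-\|v\|^2)\le o(1)(1+\|q\|^2).\tag{16}$$

Since $v\in\Omega$, we can choose $\sigma_0$ such that $D(\sigma_0)\le\varepsilon$ and the factor $o(1)$ in (16) is at most $\varepsilon$ after $\sigma_0$. Integrating (16) and using (13) gives $D\le C\varepsilon$ for as long as $D\le\delta_v^2$. Here $C$ does not depend on $\varepsilon$. If $C\varepsilon<\delta_v^2$, continuity shows that $D$ never reaches $\delta_v^2$. Since $\varepsilon$ is arbitrary, $U\to v$.

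Thus $y=o(\sigma)$, and (14) and (15) hold with $u=v$ at almost all large times.

*Step 4: the rescaled objective.* Put $V=h-\langle v,y\rangle$ and $P=y'=q-v$. Since $h'=h+\tau^2\,dE/d\tau$,
$$V'-\|P\|^2=\big(h+\langle q,v\rangle\big)+\Big(\tau^2\frac{dE}{d\tau}-\|q\|^2\Big).$$
By (3) and (14),
$$\big|V'-\|P\|^2\big|\le Ce^{-\delta_v\sigma}(1+\|P\|^2).\tag{17}$$

Since $V=o(\sigma)$, it follows that $\int^\sigma\|P\|^2=o(\sigma)$. So there are times $\sigma_k\to\infty$ at which (15) holds and $P(\sigma_k)\to0$. In particular, $v$ is characteristic. Lemma 4(iv) gives $\limsup_k|\langle v,y(\sigma_k)\rangle|\le C_v$, so $V(\sigma_k)$ is bounded.

By (17), $V'\ge\frac12\|P\|^2-Ce^{-\delta_v\sigma}$. Hence $V$ converges and $\int^\infty\|P\|^2<\infty$.

*Step 5: proof of (i).* The oscillations of $V$ and $y$ on $[\sigma,\sigma+1]$ tend to zero. So does the oscillation of $h=V+\langle v,y\rangle$. By (13) and (14),
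$$\int_\sigma^{\sigma+1}\big|h+\|v\|^2\big|\le Ce^{-\delta_v\sigma}+\|v\|\int_\sigma^{\sigma+1}\|P\|\longrightarrow0.$$
Thus $h\to-\|v\|^2$, and $\langle v,y\rangle=h-V$ converges to a point of $[-C_v,C_v]$.

At times when $\|q\|\le\|v\|$, (14) gives $\langle q,v\rangle=\|v\|^2+o(1)$. Therefore $\operatorname{ess\,liminf}\|q\|\ge\|v\|$. Equality holds because $P$ is square integrable.

*Step 6: proof of (ii).* Lemmas 3 and 4(v) leave finitely many possibilities for $(E_\infty,v)$. Define
$$\Lambda^+=\{(y,\ h-\langle v,y\rangle,\ q-v):(y,h,q)\in\Lambda^v,\ |\langle v,y\rangle|\le C_v+1\}.$$
This set is tame because $\langle v,y\rangle$ is confined to a bounded interval. It is a gradient set by Lemma 4(i).

The function $V$ is bounded. The errors in (15) and (17) are exponentially small in $\sigma$, and eventually $|\langle v,y\rangle|\le C_v+\frac12$. Hence $(y,V)$ satisfies (3) and (4) in the time $\sigma$, with the set $\Lambda^+$ and $\delta=1$.

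*Step 7: proof of (iii).* If $v=0$, then $V=h\to0$ and $P=q$. By (13) and (14), $\int_\sigma^{\sigma+1}|h|\le Ce^{-\delta_v\sigma}$. By (17), every $\tilde\sigma\in[\sigma,\sigma+1]$ satisfies
$$\frac12\int_{\sigma+1}^\infty\|q\|^2\le|h(\tilde\sigma)|+Ce^{-\delta_v\sigma}.$$
Averaging over $\tilde\sigma$ bounds the left side by $Ce^{-\delta_v\sigma}$. The Cauchy–Schwarz inequality on unit intervals gives $\int^\infty\|q\|<\infty$. Hence $\theta$ converges. ∎

### E. Proof of Theorem 1

Fix a path on which Lemma 2(ii) holds. Put $E=J(x)$ and $p=dx/d\tau$. By (2),
$$\Big|\frac{dE}{d\tau}-\|p\|^2\Big|=|\langle\nabla J(x)-p,p\rangle|\le\tau^{-1-\delta}\|p\|.$$
This implies (3), and (4) follows directly from (2). Since $J$ is bounded, $(x,E)$ is an ascent curve for $\{(\theta,J(\theta),\nabla J(\theta))\}$.

Starting from $y_0=x$, apply Lemma 5 repeatedly. The $k$-th application gives a vector $v_k$ and an ascent curve in the time $\log^{(k)}\tau$, whose position is
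$$y_k=y_{k-1}-v_k\log^{(k)}\tau=o(\log^{(k)}\tau).$$

We claim that $v_1,\dots,v_k$ are mutually orthogonal and that $\langle v_j,y_k\rangle$ is bounded for all $j\le k$. Assume this for $k-1$. For $j<k$,
$$\langle v_j,v_k\rangle=\lim_{\tau\to\infty}\frac{\langle v_j,y_{k-1}\rangle}{\log^{(k)}\tau}=0.$$
Hence $\langle v_j,y_k\rangle=\langle v_j,y_{k-1}\rangle$ is bounded. The product $\langle v_k,y_k\rangle$ is bounded by Lemma 5(i). This proves the claim.

By orthogonality, there is a least $m\le n$ with $v_{m+1}=0$. By Lemma 5(iii), $y_m$ converges to some $\theta_\infty$. Together with (2), this proves (5). There are at most $n+1$ applications of Lemma 5, and by part (ii) each has finitely many possible outcomes. So $(E_\infty,v_1,\dots,v_m)$ lies in a finite set determined by $J$.

The curve $\tau\mapsto\sum_jv_j\log^{(j)}\tau+\theta_\infty$ is definable in $\mathbb R_{\rm an,exp}$. By (F4), every action probability converges along it. The probabilities are Lipschitz in $\theta$ by Assumption 3, so they converge along $\theta_t$ as well. Finally, $E_\infty=J(\pi_\infty)$ by (1). ∎

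### F. Proof of Theorem 2

Apply Lemma 5(i) to $(x,J(x))$, so that $v=v_1$. For $\tau\in(\tau_t,\tau_{t+1})$, (2) and Lemma 1 give
$$J(x(\tau))-J(\theta_t)=O(\tau^{-1-\delta}),\qquad q-\tau_t\nabla J(\theta_t)=O(\tau^{-\delta}).$$
Since $d\sigma=d\tau/\tau$ and $\tau_{t+1}/\tau_t\to1$, (6) and (7) follow.

For the last-iterate bounds, put $g=\nabla J(x)$. Let $I=[\tau-T,\tau+T]$, where $1\le T\le\tau^{1/3}$. We have $\|p\|^2d\tau=\tau^{-1}\|q\|^2d\sigma$, and $q-v_1$ is square integrable in $\sigma$. Hence
$$\int_I\|p\|^2=o(1/\tau)+O(T/\tau^2)=o(1/\tau).$$
The Cauchy–Schwarz inequality and (2) give
$$\int_I(\|p\|+\|g\|)=o\big(\sqrt{T/\tau}\big).\tag{18}$$
With $T=1$, the Lipschitz property of $\nabla J$ gives $\|g(\tau)\|\le\int_I\|g\|+C\int_I\|p\|=o(\tau^{-1/2})$.

Now suppose that $\nabla^2J$ is Lipschitz. Take $T=\tau^{1/3}$ and $H=\nabla^2J(x(\tau))$. On $I$, the derivative of $g$ equals $Hg+\chi$, where
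$$\chi=(\nabla^2J(x)-H)p+H(p-g).$$
By (2) and (18),
$$\int_I\|\chi\|\le C\Big(\int_I\|p\|\Big)^2+CT\tau^{-1-\delta}=o(\tau^{-2/3}).$$

Let $w$ be a unit eigenvector of the symmetric matrix $H$, with eigenvalue $\lambda$. Use the right half of $I$ if $\lambda\ge0$, and the left half otherwise. For $\tilde\tau$ in that half, variation of constants gives
$$|\langle g(\tau),w\rangle|\le|\langle g(\tilde\tau),w\rangle|+\int_I\|\chi\|,$$
because all exponential factors are at most one. Averaging over $\tilde\tau$ and using (18) gives $|\langle g(\tau),w\rangle|=o(\tau^{-2/3})$. Summing over an orthonormal eigenbasis and applying (2) proves (8). ∎

### G. Proof of Theorem 3

The argument combines (5) with the conservation of the sum of the logits, which was used in [6].

Let $G_t=\sum_{k<t}\eta_k\nabla_zJ(\theta_k)$, and let $K$ act on the agent index. Lemma 2(i) gives $z_t=KG_t+O(1)$. The matrix $K\,{\rm diag}(K)^{-1}$ is strictly diagonally dominant, so $K$ is invertible. By (5), there are $\bar z$ and $\bar G$ such that
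$$z_t=\bar z\log\tau_t+o(\log\tau_t),\qquad G_t=\bar G\log\tau_t+o(\log\tau_t),\qquad\bar z=K\bar G.$$

Fix a state $s$ and omit it from the notation. Let $b$ range over the actions, and put $\beta_{k,b}=\max_{b'}\bar z_{k,b'}-\bar z_{k,b}\ge0$. Then $\pi_k(b|s,\theta_t)=\tau_t^{-\beta_{k,b}+o(1)}$. If $\beta_{k,b}>1$, (10) shows that the series defining $G_{k,b}$ converges. Hence
$$\bar G_{k,b}\ne0\ \Longrightarrow\ \beta_{k,b}\le1.\tag{19}$$

Write $\bar z_k=f_k+\chi_k$, where
$$f_k=K_{kk}\bar G_k,\qquad\chi_k=\sum_{l\ne k}\frac{K_{kl}}{K_{ll}}f_l.$$
The entries of each $f_k$ sum to zero, since a common shift of an agent's logits leaves $J$ unchanged.

For a vector, let ${\rm osc}$ denote its largest entry minus its smallest. Put $\Theta=\max_k{\rm osc}\,f_k$, so that ${\rm osc}\,\chi_k\le\mu\Theta$. If $f_k\ne0$, then its largest and smallest entries are both nonzero. By (19), the corresponding entries of $\bar z_k$ differ by at most one. Thus $\Theta\le1+\mu\Theta$, and
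$${\rm osc}\,\chi_k\le\omega:=\frac\mu{1-\mu}<\frac1{A-1}.\tag{20}$$

Suppose that $\Delta_{i,s,a}(\pi_\infty)>0$. By (10), the terms of $G_{i,a}$ are eventually positive and equal $\eta_t\tau_t^{-\beta_{i,a}+o(1)}$. Hence $f_{i,a}\ge0$. Since $G_t=O(\log\tau_t)$, we also have $\beta_{i,a}\ge1$.

If $f_{i,b}<0$, then (19) gives $\beta_{i,b}\le1\le\beta_{i,a}$, so $\bar z_{i,b}\ge\bar z_{i,a}$. By (20), $f_{i,b}\ge f_{i,a}-\omega\ge-\omega$. Thus every entry of $f_i$ is at least $-\omega$.

Let $b^*$ maximize $\bar z_{i,b}$. Then $b^*\ne a$, because $\beta_{i,a}\ge1$. Since the entries of $f_i$ sum to zero and $f_{i,a}\ge0$, we get $f_{i,b^*}\le(A-2)\omega$. Therefore
$$1\le\beta_{i,a}=\bar z_{i,b^*}-\bar z_{i,a}\le f_{i,b^*}-f_{i,a}+\omega\le(A-1)\omega<1.$$
This contradiction completes the proof. ∎

## References

[1] P. Dai, D. Wang, W. Yu, and W. Ren, "Distributed scalable coupled policy algorithm for networked multi-agent reinforcement learning," arXiv:2512.05447, 2025.

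[2] G. Qu, A. Wierman, and N. Li, "Scalable reinforcement learning for multi-agent networked systems," arXiv:1912.02906, 2019.

[3] X. Liu, H. Wei, and L. Ying, "Scalable and sample efficient distributed policy gradient algorithms in multi-agent networked systems," arXiv:2212.06357, 2022.

[4] D. Wang, P. Dai, W. Yu, and W. Ren, "Scalable policy optimization for networked multi-agent reinforcement learning with continuous state-action spaces," arXiv:2607.18554, 2026.

[5] Y. Zhang, Y. Murthy, L. Shi, and A. Wierman, "Finite-sample convergence in networked average reward MARL: Decentralization pitfalls and entropy remedies," arXiv:2611.04072, 2026.

[6] A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan, "On the theory of policy gradient methods: Optimality, approximation, and distribution shift," *J. Mach. Learn. Res.*, vol. 22, 2021.

[7] J. Mei, C. Xiao, C. Szepesvári, and D. Schuurmans, "On the global convergence rates of softmax policy gradient methods," *ICML*, 2020.

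[8] R. Zhang, J. Mei, B. Dai, D. Schuurmans, and N. Li, "On the global convergence rates of decentralized softmax gradient play in Markov potential games," *NeurIPS*, 2022.

[9] V. B. Tadić, "Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema," *Stochastic Process. Appl.*, vol. 125, 2015.

[10] S. Dereich and S. Kassing, "Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes," arXiv:2102.09385, 2021.

[11] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro, "The implicit bias of gradient descent on separable data," *J. Mach. Learn. Res.*, vol. 19, 2018.

[12] Z. Ji and M. Telgarsky, "Directional convergence and alignment in deep learning," *NeurIPS*, 2020.

[13] Y. Cai, K. Zhou, J. Wu, S. Mei, M. Lindsey, and P. L. Bartlett, "Implicit bias of gradient descent for non-homogeneous deep networks," arXiv:2502.16075, 2025.

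[14] K. Kurdyka, T. Mostowski, and A. Parusiński, "Proof of the gradient conjecture of R. Thom," *Ann. of Math.*, vol. 152, 2000.

[15] T. Do, A. Jentzen, and B. Kuckuck, "On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials," arXiv:2610.29211, 2026.

[16] "Non-oscillation of gradient trajectories for definable potentials," arXiv:2612.33902, 2026.

[17] C. Miller, "Expansions of the real field with power functions," *Ann. Pure Appl. Logic*, vol. 68, 1994.

[18] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, 1996.

[19] J. Bolte and E. Pauwels, "Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning," *Math. Program.*, vol. 188, 2021.

[20] S. Schechtman, "The gradient's limit of a definable family of functions admits a variational stratification," preprint, 2024.
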